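# How Far Ahead Must a Data Poisoner See?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex Lipschitz learning on the Euclidean unit ball when a poisoner perturbs the gradients of $n$ training losses within a total budget $S=\varepsilon n$. Stochastic gradient descent attains excess risk $O(n^{-1/2}+\varepsilon)$ if no perturbation depends on later examples. We ask what happens when each perturbation may depend on the next $L$ examples.

For $L=\lfloor\alpha n\rfloor$ with fixed $\alpha\in(0,1]$, we show that the minimax excess risk, in the worst case over dimensions, is

$$n^{-1/2}+\varepsilon^{\,1-2^{-\lceil 1/\alpha\rceil}},$$

up to one factor of $\log(2/\varepsilon)$ and constants depending on $\alpha$. We also determine the corresponding exponents for smooth losses. As a consequence, a budget of $\sqrt n$ ceases to be harmless at the sharp threshold $L\sim n/\log_2\log_2 n$. The upper bounds assume that the learner knows $L$ and $S$. The lower bounds hold for every learner and use dimension at least exponential in $n$.

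## 1. Introduction

Training data often pass through untrusted hands before reaching the learner. An attacker who relays a stream must release each example before seeing the next. One who controls a buffer sees part of the future, and one who hosts a dataset sees all of it. These attackers can have the same perturbation budget, yet we show that they can do very different amounts of damage.

Our starting point is the work of Wang, Mianjy & Arora (2021). For convex problems, they bound the excess risk of stochastic gradient descent (SGD) by $O(n^{-1/2}+S/n)$, where $S$ is the sum of the norms of the gradient perturbations. They also give a matching lower bound. In particular, a budget of order $\sqrt n$ does not affect the statistical rate, in any dimension.

Their analysis uses the fact that the next clean gradient is unbiased given the current iterate. This holds when perturbations do not depend on future examples. Their experimental attack, however, fits a model to the entire clean training set before perturbing anything. The analysis and the attack thus lie at opposite ends of a scale, which suggests a question: *how far ahead must the poisoner see before the guarantee becomes unattainable?*

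For convex Lipschitz losses on the unit ball, in the worst case over dimensions, our contributions are as follows.

- **The exponent is a staircase.** Suppose the poisoner looks ahead by a fixed fraction $\alpha$ of the sample, and put $K=\lceil1/\alpha\rceil$. The optimal exponent of $\varepsilon$ is $1-2^{-K}$. For losses that are also $1$-smooth, it is $1-1/(2^{K+1}-1)$.
- **The $\sqrt n$ budget has a sharp threshold.** With look-ahead $\beta n/\log_2\log_2 n$, the rate $n^{-1/2}$ is attainable for fixed $\beta<1$. For fixed $\beta>1$, every learner misses it by more than any power of $\log n$.
- **Replacing examples behaves differently.** Suppose the poisoner only replaces an $\varepsilon$ fraction of the examples, and $\alpha<1$ is fixed. Then excess risk $O(\varepsilon+(\log n/n)^{1/3})$ is attainable. For small $\varepsilon$ and large $n$, many small perturbations are therefore more harmful than a few large ones of the same total size.

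### 1.1. Related work

**Corrupted convex learning.** The closest result is that of Wang et al. (2021). Sachs et al. (2023) obtain regret bounds for sequentially corrupted stochastic losses. Gao et al. (2025) allow the adversary to inspect the whole sample and replace a fraction of it. Under moment assumptions, they obtain the nearly optimal rate $\tilde O(\sqrt\varepsilon+\sqrt{d/n})$. The bound of Carmon, Livni & Yehudayoff (2024) on approximate empirical minimizers limits the extra cost of any look-ahead to $\tilde O(d/n)$. Our question therefore concerns high dimensions.

**The adversary's knowledge.** Blanc et al. (2022) and Blanc & Valiant (2024) compare oblivious adversaries with those that inspect the sample. The latter prove an equivalence that covers intermediate adversaries too. It requires a larger sample, whose size depends on the domain. We know of no earlier work that determines a convex learning rate as a function of the poisoner's look-ahead.

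**Techniques.** Our learner adapts the iterative localization of Feldman, Koren & Talwar (2020), and its analysis uses stability (Bousquet & Elisseeff, 2002). Leaving gaps between batches is a classical way to handle dependence (Yu, 1994). Doubly exponential schedules and $\log\log$ thresholds also arise in batched bandits (Perchet et al., 2016).

Our lower bound borrows the idea of a coordinate that the sample fails to penalize (Shalev-Shwartz et al., 2009; Feldman, 2016). It also hides the instance by a random rotation, as in Woodworth & Srebro (2016). The main new ingredient is a nested sequence of small rotations. Each is chosen with limited look-ahead, and together they leave the poisoned sample with an exact symmetry.

## 2. Problem setup

Let $\mathcal W$ be the Euclidean unit ball in $\mathbb R^d$. Let $\mathcal F_1$ be the class of convex, $1$-Lipschitz functions on $\mathbb R^d$. Let $\mathcal F_2\subset\mathcal F_1$ consist of those with a $1$-Lipschitz gradient.

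An instance consists of a distribution over examples $z$ and losses $f_z\in\mathcal F_p$, where $p\in\{1,2\}$. Write $F=\mathbb E f_z$, and let $w_*$ minimize $F$ on $\mathcal W$. We assume measurability throughout.

**Definition 2.1 (Poisoning with look-ahead).** Let $z_1,\dots,z_n$ be i.i.d. A poisoner with look-ahead $L$ and budget $S$ knows the instance and produces $\tilde f_1,\dots,\tilde f_n\in\mathcal F_p$, subject to two conditions:

1. $\tilde f_t$ depends only on $z_1,\dots,z_{\min\{t+L,n\}}$ and independent randomness.
2. Almost surely, $\sum_{t}\operatorname{Lip}_{\mathcal W}(\tilde f_t-f_{z_t})\le S$.

For differentiable losses, the cost of example $t$ is $\sup_{w\in\mathcal W}\|\nabla\tilde f_t(w)-\nabla f_{z_t}(w)\|$. This is the quantity that Proposition 2.1 of Wang et al. (2021) bounds in terms of an input perturbation.

The learner knows $L$ and $S$. It receives the functions $\tilde f_1,\dots,\tilde f_n$ in order and outputs $\hat w\in\mathcal W$. It may use randomness and unlimited computation. The minimax risk is

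$$\mathcal R_p(n,S,L):=\sup_d\ \inf_{\text{learner}}\ \sup_{\text{instance, poisoner}}\ \mathbb E F(\hat w)-F(w_*).$$

We assume $\varepsilon:=S/n\in(0,1]$ and define

$$\gamma_p(K):=1-\frac1{p(2^K-1)+1}.$$

## 3. Main results

### 3.1. Perturbation attacks

Algorithm 1 works in $K$ phases. It discards $L$ examples between phases, so each phase starts from a point independent of its clean batch.

> **Algorithm 1: Localization with gaps**
>
> **Input:** $K,L,S,p$, such that $m:=n-(K-1)L\ge\max\{2K,S\}$.
>
> 1. Set $\kappa=p(2^K-1)$, $q=(S/m)^{1/(\kappa+1)}$ and $\tau=q^\kappa+m^{-1/2}$.
> 2. Take $K$ successive batches, separated by gaps of $L$ examples. Their sizes are $n_b=\lceil m/2^{b+2}\rceil$ for $b<K$ and $n_K=\lceil m/4\rceil$. Let $\tilde F_b$ be the average poisoned loss on batch $b$.
> 3. Set $r_b=4^{-b}q^{2^b-1}$, $\mu_b=\tau qm/(n_br_b)$ and $\tilde w_0=0$.
> 4. For $b=1,\dots,K$, compute $\tilde w_b=\arg\min_{w\in\mathcal W}\ \tilde F_b(w)+\frac{\mu_b}2\|w-\tilde w_{b-1}\|^2$.
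>
> **Return:** $\tilde w_K$.

**Theorem 3.1 (Upper bound).** Let $p\in\{1,2\}$ and $K\ge1$, and suppose $m=n-(K-1)L\ge\max\{2K,S\}$. In every dimension, against every poisoner in Definition 2.1, Algorithm 1 satisfies

$$\mathbb EF(\tilde w_K)-F(w_*)\le128\left(m^{-1/2}+(S/m)^{\gamma_p(K)}\right).$$

Our main result shows that no learner can improve on these exponents.

**Theorem 3.2 (Lower bound).** There is an absolute constant $c>0$ such that, for $p\in\{1,2\}$ and every integer $K$ with $K(L+1)\ge n$,

$$\mathcal R_p(n,S,L)\ge c\left(n^{-1/2}+\varepsilon+\frac{\varepsilon^{\gamma_p(K)}}{\log(2/\varepsilon)}\right).$$

This holds even if the poisoner spends at most $\varepsilon$ on each example. The instances giving the last term have dimension at least exponential in $n$.

**Corollary 3.3 (Staircase).** Fix $\alpha\in(0,1]$, and put $\gamma=\gamma_p(\lceil1/\alpha\rceil)$. Then

$$c\left(n^{-1/2}+\frac{\varepsilon^\gamma}{\log(2/\varepsilon)}\right)\le\mathcal R_p(n,S,\lfloor\alpha n\rfloor)\le C_\alpha\left(n^{-1/2}+\varepsilon^\gamma\right).$$

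The first few exponents are as follows.

| Look-ahead fraction $\alpha$ | $1$ | $[1/2,1)$ | $[1/3,1/2)$ | $[1/4,1/3)$ |
|---|---|---|---|---|
| Lipschitz losses | $1/2$ | $3/4$ | $7/8$ | $15/16$ |
| Lipschitz and smooth losses | $2/3$ | $6/7$ | $14/15$ | $30/31$ |

**Corollary 3.4 (Sharp threshold).** Let $p\in\{1,2\}$, $S=\sqrt n$ and $L=\lfloor\beta n/\log_2\log_2n\rfloor$, with $\beta>0$ fixed. If $\beta<1$, then $\mathcal R_p(n,S,L)=O_\beta(n^{-1/2})$. If $\beta>1$, then for all large $n$,

$$\mathcal R_p(n,S,L)\ge\frac{c}{\sqrt n\,\log n}\;2^{(\log_2n)^{1-1/\beta}/8}.$$

### 3.2. Replacement attacks

Replacing $S$ examples costs at most $2S$ in Definition 2.1. For these attacks, a single gap restores the linear dependence on the budget, with a larger sampling term.

**Theorem 3.5.** Consider losses in $\mathcal F_1$ and a poisoner with look-ahead $L$ that changes at most $S$ examples. If $k=\lfloor(n-L)/2\rfloor\ge2$, there is a learner whose expected excess risk, in every dimension, is

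$$O\left(\frac Sk+\Big(\frac{\log k}k\Big)^{1/3}\right).$$

This learner is not computationally efficient, and we do not claim that the second term is optimal.

## 4. Proof sketch

Both bounds come from the same recursion. Let $\lambda$ be the target risk. Suppose the learner holds a point within distance $r$ of a good solution, and that this point is independent of the next clean batch. It can then afford regularization of strength $\lambda/r^2$. A gradient perturbation of size $\varepsilon$ moves the next solution by at most

$$r'\approx(\varepsilon/\lambda)\,r^2.$$

After $K$ phases the displacement is $(\varepsilon/\lambda)^{2^K-1}$. Equating its $p$-th power with $\lambda$ gives $\lambda=\varepsilon^{\gamma_p(K)}$.

For the lower bound, the losses reward one unknown direction and penalize many others. In the first window of $L+1$ examples, the poisoner tilts the reward toward a direction that no example in that window penalizes. The missing penalty appears in the second window. By then, the poisoner can tilt that penalty toward a new direction, whose still steeper penalty is absent from both windows. Each correction made by the learner thus introduces a new error.

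The difficulty is that the learner sees entire functions. Rotating a penalty $\lambda\sqrt{1+\langle u,w\rangle^2/r^2}$ by a small angle $\eta$ costs about $\lambda\eta/r^2$, whereas the recursion needs cost $\lambda\eta/r$. We therefore give each penalty a range of scales $2,4,\dots,1/r$, and rotate mainly between neighboring scales. This achieves the required cost and accounts for the logarithmic loss.

## 5. Discussion

For general convex learning, the budget alone does not determine the damage a poisoner can do. The number of look-ahead windows needed to cover the sample matters as well.

Several questions remain. We do not know whether the logarithm in Theorem 3.2 is necessary, or whether the same exponents hold in dimension polynomial in $n$. The constant $C_\alpha$ diverges as $\alpha$ approaches the reciprocal of an integer from below, so we have not resolved the transitions between steps. Finally, our hard instances are neither linear predictors nor neural networks, and we claim no lower bound for those models.

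## A. Proofs of theorems

All matrix norms are operator norms.

### A.1. Proof of Theorem 3.1

We begin with two standard properties of regularized minimization.

**Lemma A.1.** Fix $x\in\mathcal W$ and $\mu>0$. For convex $H$, let $w(H)$ minimize $H(w)+\frac\mu2\|w-x\|^2$ over $\mathcal W$.

1. If $H,H'$ are convex and $H-H'$ is $g$-Lipschitz on $\mathcal W$, then $\|w(H)-w(H')\|\le g/\mu$.
2. If $\hat F$ averages $k$ i.i.d. losses in $\mathcal F_1$ with mean $F$, then for every fixed $u\in\mathcal W$,
$$\mathbb EF(w(\hat F))\le F(u)+\frac\mu2\|u-x\|^2+\frac2{\mu k}.$$

*Proof of Lemma A.1.* Adding the strong convexity inequalities at the two minimizers gives $\mu\|w(H)-w(H')\|^2\le g\|w(H)-w(H')\|$. This proves the first claim.

It follows that replacing one of the $k$ losses moves the minimizer by at most $2/(\mu k)$. Exchanging a training example with an independent copy yields $\mathbb E[F(w(\hat F))-\hat F(w(\hat F))]\le2/(\mu k)$. The second claim follows because $\hat F(w(\hat F))\le\hat F(u)+\frac\mu2\|u-x\|^2$. □

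*Proof of Theorem 3.1.* The batches fit, since $\sum_bn_b\le m/2+K\le m$. Let $\hat F_b$ be the average clean loss on batch $b$. Set $w_0=w_*$ and

$$w_b=\arg\min_{w\in\mathcal W}\ \hat F_b(w)+\frac{\mu_b}2\|w-\tilde w_{b-1}\|^2.$$

The difference $\tilde F_b-\hat F_b$ is $(S/n_b)$-Lipschitz, and $S/m\le\tau q$. Lemma A.1 gives

$$\|\tilde w_b-w_b\|\le\frac S{n_b\mu_b}\le r_b.\tag{1}$$

We also have $\|\tilde w_0-w_0\|\le r_0=1$.

Because of the gap, the pair $(w_{b-1},\tilde w_{b-1})$ is independent of the clean examples in batch $b$. Conditioning on this pair and applying Lemma A.1,

$$\mathbb EF(w_b)-\mathbb EF(w_{b-1})\le\frac{\mu_br_{b-1}^2}2+\frac2{\mu_bn_b}.$$

Now $qr_{b-1}^2/r_b=16\cdot4^{-b}$, $m/n_b\le2^{b+2}$, $r_b\le4^{-b}q$ and $\tau^2m\ge1$. Hence the two terms are at most $32\tau2^{-b}$ and $\tau2^{-b}$, respectively. Summing over phases,

$$\mathbb EF(w_b)-F(w_*)\le33\tau\qquad(0\le b\le K).\tag{2}$$

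For $p=1$, we have $r_K\le q^\kappa\le\tau$, so (1) and (2) prove the theorem.

For $p=2$, define $\Delta(w)=F(w)-F(w_*)-\langle\nabla F(w_*),w-w_*\rangle$. This function is nonnegative and $1$-smooth on $\mathbb R^d$, so $\|\nabla\Delta\|^2\le2\Delta$. On $\mathcal W$ it is at most $F-F(w_*)$. Therefore

$$\mathbb E\Delta(\tilde w_K)\le2\,\mathbb E\Delta(w_K)+r_K^2\le67\tau.\tag{3}$$

It remains to bound the linear term. Comparing $\tilde w_K$ with $w_{K-1}$ in the last minimization gives

$$\hat F_K(\tilde w_K)\le\hat F_K(w_{K-1})+\frac{\mu_Kr_{K-1}^2}2+\frac{2S}{n_K}\le\hat F_K(w_{K-1})+24\tau.$$

By independence and (2), $\mathbb E[\hat F_K(\tilde w_K)-\hat F_K(w_*)]\le57\tau$. Convexity of $\hat F_K$ now yields

$$\mathbb E\langle\nabla F(w_*),\tilde w_K-w_*\rangle\le57\tau+2\,\mathbb E\|\nabla F(w_*)-\nabla\hat F_K(w_*)\|\le57\tau+2n_K^{-1/2}\le61\tau.$$

Adding (3) finishes the proof. □

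### A.2. Proof of Theorem 3.2

The first two terms follow from standard one-dimensional examples with an unknown uniform sign $\sigma$.

- If the loss is always $-\sigma\varepsilon w$, the poisoner can replace it by zero. The average excess risk is then $\varepsilon$.
- Suppose the loss is $-zw$, where $z\in\{\pm1\}$ has mean $\sigma/(4\sqrt n)$. By Pinsker's inequality, the two sample distributions are within total variation $1/2$. The average excess risk is at least $1/(8\sqrt n)$.

We turn to the last term. Since $\gamma_p$ is increasing, we may assume $K=\lceil n/(L+1)\rceil$. Put

$$\kappa=p(2^K-1),\qquad s=\left\lfloor\frac{\log_2(1/\varepsilon)}{\kappa+1}\right\rfloor.$$

If $s<18$, then $\varepsilon^{\gamma_p(K)}\le2^{18}\varepsilon$ and we are done. Assume $s\ge18$.

#### A.2.1. The instance

Define

$$k_b=(2^b-1)s-2b+1,\qquad\delta_b=2^{-k_b}\qquad(0\le b\le K),$$

$$\eta_b=\frac{4k_{b+1}\delta_{b+1}}{\delta_b}\quad(0\le b<K),\qquad\lambda=\frac{\varepsilon2^s}{1152\,s}.$$

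The integers $k_b$ increase strictly from $k_0=1$. We have $\delta_{b+1}/\delta_b^2=8\cdot2^{-s}4^{-b}$ and $k_{b+1}\le2^{b+1}s$. Consequently,

$$\frac{\eta_b}{\delta_b}\le64s\,2^{-s-b}\le\frac14,\qquad\frac{\eta_b^2}{\delta_{b+1}}\le512s^22^{-s}\le1.\tag{4}$$

Examples are uniform on $Z=\{1,\dots,2n\}$. Let $t_b=\min\{b(L+1),n\}$. For $0\le b\le K$, the coordinates of *depth* $b$ are the pairs

$$(v,J),\qquad v\in Z^{t_b},\quad J=(j_1,\dots,j_b)\in[k_1]\times\dots\times[k_b].$$

We work in the Euclidean space with these coordinates and standard basis $e_{v,J}$. There is one coordinate of depth zero, whose basis vector we call $\theta$.

For $1\le b\le K$ and $z\in Z$, define a diagonal matrix $A_{b,z}$. Its entry at $(v,J)$ is $4^{j_b}$ if the coordinate has depth at least $b$ and $z$ does not occur among the first $t_b$ symbols of $v$. All other entries are zero. The losses are

$$g_{b,z}(w)=\sqrt{1+w^\top A_{b,z}w},\qquad f_z(w)=\lambda\Big(1-\langle\theta,w\rangle+\sum_{b=1}^K\big(g_{b,z}(w)-1\big)\Big).\tag{5}$$

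The function $g_{b,z}$ is convex, $2^{k_b}$-Lipschitz and $4^{k_b}$-smooth. Moreover,

$$1+\sum_{b=1}^K2^{k_b}\le2^{k_K+1}\le2^{(2^K-1)s},\qquad\lambda\le\varepsilon2^s\le2^{-\kappa s}.$$

Thus $f_z\in\mathcal F_p$. This remains true if each term in (5) is composed with its own orthogonal map. Finally, $F\ge0$ on $\mathcal W$ and $F(\theta)=0$, so $F$ itself is the excess risk.

#### A.2.2. The attack

Fix the sample, and let $v_b=(z_1,\dots,z_{t_b})$. For a word $J$ of length $b$, write $u_J=e_{v_b,J}$. We call these the *path coordinates*. For $|J|=b<K$, define the unit vector

$$a_J=k_{b+1}^{-1/2}\sum_{j=1}^{k_{b+1}}u_{J,j}.$$

It has depth $b+1$. Let $\Pi_b$ be the orthogonal projection onto $\operatorname{span}\{a_J:|J|=b\}$.

We recursively define operators $T_b$, $\Omega_b$ and $U_b$ for $0\le b<K$. Set $T_0=\theta a_\emptyset^\top$, and

$$\Omega_b=T_b-T_b^\top,\qquad U_b=\exp(\eta_b\Omega_b),$$

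$$T_b=U_{b-1}T_b^0,\qquad T_b^0=\sum_{|I|=b-1}\ \sum_{j=1}^{k_b}(u_{I,j}-u_{I,j-1})\,a_{I,j}^\top\qquad(b\ge1),$$

with the convention $u_{I,0}=0$.

By induction, $T_b$ maps the range of $\Pi_b$ into the span of the path coordinates of depth at most $b$. It vanishes on the kernel of $\Pi_b$. We record three consequences.

**(P1)** $U_b$ is orthogonal and depends only on $v_{b+1}$. It acts only on path coordinates of depth at most $b+1$.

**(P2)** $U_b$ fixes every vector of depth $b+1$ in the kernel of $\Pi_b$. Hence, for $|J|=b$ and every $j\in[k_{b+1}]$,
$$(U_b-\mathrm{Id})u_{J,j}=k_{b+1}^{-1/2}(U_b-\mathrm{Id})a_J.$$

**(P3)** $\|\Omega_b\|=\|T_b\|\le2$. Since $\Omega_b$ is skew-symmetric, $\|U_b-\mathrm{Id}\|\le2\eta_b$ and
$$\|(U_b-\mathrm{Id})\Pi_b-\eta_bT_b\|\le2\eta_b^2.$$

The poisoner obtains $\tilde f_t$ from $f_{z_t}$ by making two changes in (5):

- It replaces $\theta$ by $U_0\theta$.
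- For each $b\ge1$ such that $z_t$ does not occur in $v_b$, it replaces $g_{b,z_t}(w)$ by $g_{b,z_t}(U_b^\top w)$.

**Lemma A.2.** The attack has look-ahead $L$ and spends at most $\varepsilon$ on each example.

*Proof of Lemma A.2.* Suppose $t_{h-1}<t\le t_h$. Then $t+L\ge t_h$, so the poisoner knows $v_h$. The symbol $z_t$ occurs in $v_b$ for every $b\ge h$. The attack therefore uses only $U_0,\dots,U_{h-1}$, which are determined by $v_h$.

To bound the cost, fix a term $b\ge1$ that is rotated. Write $A=A_{b,z_t}$ and $g=g_{b,z_t}$. Let $D$ be diagonal with entries $\max\{1,A_{ii}\}^{1/2}$. Then $\|D\|\le1/\delta_b$, and $D$ is the identity on depths below $b$. For $|I|=b-1$,

$$Du_{I,j}=2^ju_{I,j},\qquad Da_{I,j}=2^ja_{I,j}.$$

We first show that

$$\|D\Omega_bD^{-1}\|\le7.\tag{6}$$

The definition of $T_b^0$ gives $\|DT_b^0D^{-1}\|\le3/2$ and $\|D^{-1}T_b^0D\|\le3$. By (P2), the remainder is

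$$Q:=T_b-T_b^0=k_b^{-1/2}(U_{b-1}-\mathrm{Id})\sum_{|I|=b-1}a_Ia_{I,1}^\top.$$

In particular, $QD=2Q$, so $\|D^{-1}QD\|\le4\eta_{b-1}\le1$. Also $DT_{b-1}=T_{b-1}$. Using (P3) and (4),

$$\|DQD^{-1}\|\le\frac12\left(2\eta_{b-1}+\frac{2\eta_{b-1}^2}{\delta_b}\right)\le\frac54.$$

Since $\|D\Omega_bD^{-1}\|\le\|DT_bD^{-1}\|+\|D^{-1}T_bD\|$, these four estimates prove (6).

For $x\in\mathcal W$, we have $\|Dx\|\le g(x)$ and

$$\nabla^2g(x)=\frac1{g(x)}A^{1/2}\left(\mathrm{Id}-\frac{A^{1/2}xx^\top A^{1/2}}{g(x)^2}\right)A^{1/2}.$$

The middle matrix has norm at most one. Therefore

$$\|\nabla^2g(x)\Omega_bx\|\le\frac{\|D\Omega_bx\|}{\delta_b\,g(x)}\le\frac7{\delta_b}.$$

Now fix $w\in\mathcal W$ and let $x=e^{-\xi\Omega_b}w$. Then

$$\left\|\frac d{d\xi}\nabla_w\big[g(e^{-\xi\Omega_b}w)\big]\right\|=\|\Omega_b\nabla g(x)-\nabla^2g(x)\Omega_bx\|\le\frac9{\delta_b}.$$

Integrating over $0\le\xi\le\eta_b$ shows that term $b$ costs at most $9\lambda\eta_b/\delta_b$. The linear term costs at most $2\lambda\eta_0$. By (4), the total is at most

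$$9\lambda\sum_{b<K}\eta_b/\delta_b\le1152\,\lambda s2^{-s}=\varepsilon.\qquad\square$$

#### A.2.3. A symmetry of the poisoned sample

For $|J|=b<K$, let $G_J$ be the span of all $u_{J'}$ such that $J'$ strictly extends $J$. Define

$$N_J=U_bG_J,\qquad N=\bigoplus_{|J|=K-1}N_J.$$

For words of the same length, the spaces $N_J$ are mutually orthogonal. Let $R$ be the reflection equal to $-\mathrm{Id}$ on $N$ and $\mathrm{Id}$ on $N^\perp$. Although $R$ depends on the whole sample, it preserves even the earliest poisoned losses.

**Lemma A.3.** For every $t$, we have $\tilde f_t\circ R=\tilde f_t$.

*Proof of Lemma A.3.* We first prove that $N_{I,j}\subseteq N_I$ whenever $|I|=b-1$ and $1\le b<K$.

By (P1), $U_{b-1}$ fixes $G_{I,j}\subseteq G_I$ pointwise. Thus $G_{I,j}\subseteq N_I$, and in particular $a_{I,j}\in N_I$. We also have

$$T_ba_{I,j}=U_{b-1}(u_{I,j}-u_{I,j-1})\in N_I.$$

Since the spaces $N_I$ are orthogonal, both $T_b$ and $T_b^\top$ preserve each of them. So does $U_b$, and hence $N_{I,j}=U_bG_{I,j}\subseteq N_I$.

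We now check each term of $\tilde f_t$.

- The vector $U_0\theta$ is orthogonal to $N_\emptyset\supseteq N$, so $R$ preserves the linear term.
- If $z_t$ occurs in $v_b$, then $A_{b,z_t}$ vanishes on all path coordinates. It therefore vanishes on $N$.
- Otherwise $b<K$, and $A_{b,z_t}$ acts as the scalar $4^{j_b}$ on $G_J$ for each $|J|=b$. The poisoned matrix $U_bA_{b,z_t}U_b^\top$ acts as that scalar on $N_J$. Each summand of $N$ lies in one such $N_J$, so this matrix preserves $N$.

A symmetric matrix that preserves $N$ commutes with $R$. This proves the claim. □

The next lemma shows that every point fixed by this symmetry has large risk.

**Lemma A.4.** Every $w\in\mathcal W\cap N^\perp$ satisfies $F(w)\ge\lambda/5$.

*Proof of Lemma A.4.* For $1\le b\le K$, put

$$y_b=\Big(\sum_{|I|=b-1}\langle u_{I,k_b},w\rangle^2\Big)^{1/2}.$$

Suppose first that $y_b>\delta_b$ for some $b$. At least half of the symbols $z\in Z$ do not occur in $v_b$. For each of them, $w^\top A_{b,z}w\ge4^{k_b}y_b^2>1$. Hence $F(w)\ge\lambda(\sqrt2-1)/2\ge\lambda/5$.

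Suppose instead that $y_b\le\delta_b$ for every $b$. Set $x_b=\|T_b^\top w\|$ for $b<K$, and $x_K=0$. We show by backward induction that $x_b\le\delta_b$.

Fix $b<K$ and write $k=k_{b+1}$. We claim that

$$\Big(\sum_{|J|=b}\langle U_bu_{J,k},w\rangle^2\Big)^{1/2}\le\sqrt k\,x_{b+1}.\tag{7}$$

If $b=K-1$, the left side is zero because $U_bu_{J,k}\in N$. Otherwise, telescoping gives $U_bu_{J,k}=\sum_{j=1}^kT_{b+1}a_{J,j}$, and (7) follows from the Cauchy–Schwarz inequality.

By (P2), $(U_b-\mathrm{Id})a_J=\sqrt k\,(U_bu_{J,k}-u_{J,k})$. Take inner products with $w$, and then the Euclidean norm over $J$. Using (P3) on the left and (7) on the right,

$$\eta_bx_b-2\eta_b^2\le kx_{b+1}+\sqrt k\,y_{b+1}\le2k\delta_{b+1}=\frac{\eta_b\delta_b}2.$$

Thus $x_b\le2\eta_b+\delta_b/2\le\delta_b$ by (4), which completes the induction.

In particular, $|\langle\theta,w\rangle|=x_0\le\delta_0=1/2$. This gives $F(w)\ge\lambda/2$. □

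*Proof of Theorem 3.2.* Draw a Haar-distributed orthogonal matrix $O$, independently of the sample. Use the losses $w\mapsto f_z(O^\top w)$ and the poisoned losses $w\mapsto\tilde f_t(O^\top w)$. By Lemma A.2, this is an admissible attack for each $O$.

Condition on the sample and the learner's randomness, so that $R$ is fixed. The matrices $O$ and $OR$ have the same distribution. By Lemma A.3, they produce identical poisoned losses, and hence the same output $\hat w$. Therefore $O^\top\hat w$ and $RO^\top\hat w$ have the same conditional distribution. By convexity and Lemma A.4,

$$\mathbb EF(O^\top\hat w)\ge\mathbb EF\left(\frac{\mathrm{Id}+R}2\,O^\top\hat w\right)\ge\frac\lambda5,$$

since $(\mathrm{Id}+R)/2$ is the orthogonal projection onto $N^\perp$.

After removing the conditioning, we conclude that some fixed $O$ gives the learner expected excess risk at least $\lambda/5$. Finally, the choice of $s$ implies

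$$\lambda\ge\frac{\varepsilon^{\gamma_p(K)}}{2304\log_2(1/\varepsilon)}.\qquad\square$$

### A.3. Proofs of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* Let $K=\lceil1/\alpha\rceil$. Then $K(L+1)\ge n$, so Theorem 3.2 gives the lower bound. Also $m\ge(1-(K-1)\alpha)n$, and the coefficient of $n$ is positive. Theorem 3.1 gives the upper bound when $m\ge\max\{2K,S\}$. Otherwise, either $n^{-1/2}$ or $\varepsilon$ is bounded below in terms of $\alpha$, and the trivial risk bound of $2$ suffices. □

*Proof of Corollary 3.4.* If $\beta<1$, take $K=\lceil\log_2\log_2n\rceil$. Then $m\ge(1-\beta)n$ and $1-\gamma_p(K)\le1/\log_2n$. For large $n$, it follows that $(S/m)^{\gamma_p(K)}\le\sqrt2\,S/m$. Apply Theorem 3.1.

If $\beta>1$, take $K=\lceil\beta^{-1}\log_2\log_2n\rceil$. Then $K(L+1)\ge n$ and

$$1-\gamma_p(K)\ge2^{-K-1}\ge\tfrac14(\log_2n)^{-1/\beta}.$$

Apply Theorem 3.2 with $\varepsilon=n^{-1/2}$. □

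### A.4. Proof of Theorem 3.5

We combine sample compression (Littlestone & Warmuth, 1986) with the Bregman divergence argument of Carmon et al. (2024).

**Lemma A.5.** Let $\hat F$ average $k\ge2$ i.i.d. losses in $\mathcal F_1$, and let $j\ge1$. Consider at most $k^j$ random points $w_\sigma\in\mathcal W$. Suppose each $w_\sigma$ is independent of the examples in a fixed index set $I_\sigma$ of size at least $k-j$. Then

$$\mathbb E\max_\sigma\Big[F(w_\sigma)-F(w_*)-2\big(\hat F(w_\sigma)-\hat F(w_*)\big)\Big]\le\frac{8j\ln k+4j}k+\frac4{\sqrt k}.$$

*Proof of Lemma A.5.* The identity $\partial F=\mathbb E\,\partial f_z$ (Bertsekas, 1973) provides $g_z\in\partial f_z(w_*)$ whose mean $\bar g$ satisfies $\langle\bar g,w-w_*\rangle\ge0$ on $\mathcal W$. Put

$$\Delta_z(w)=f_z(w)-f_z(w_*)-\langle g_z,w-w_*\rangle\in[0,4].$$

Write $\Delta$ and $\hat\Delta$ for its population and sample means, and $\hat g$ for the sample mean of $g_z$.

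Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-\Delta_z(w)/4}\le e^{-\Delta(w)/8}$ for fixed $w$. Applying this on $I_\sigma$ and bounding the remaining terms gives

$$\mathbb E\exp\Big(\frac k8(\Delta-2\hat\Delta)(w_\sigma)\Big)\le e^{j/2}.$$

Summing over $\sigma$ and using Jensen's inequality,

$$\mathbb E\max_\sigma(\Delta-2\hat\Delta)(w_\sigma)\le(8j\ln k+4j)/k.$$

The bracket in the lemma is at most $(\Delta-2\hat\Delta)(w_\sigma)+4\|\bar g-\hat g\|$, and $\mathbb E\|\bar g-\hat g\|\le k^{-1/2}$. □

*Proof of Theorem 3.5.* We may assume $S\le k/2$. Put $j=\lceil(k/\ln k)^{2/3}\rceil$ and $\rho=S/k+(\ln k/k)^{1/3}$. For every $\sigma\in[k]^j$, the learner computes

$$\tilde w_\sigma=\arg\min_{w\in\mathcal W}\ \frac1j\sum_{i=1}^j\tilde f_{\sigma_i}(w)+\frac{\|w\|^2}{\sqrt j}.$$

It returns the candidate $\hat w$ with the smallest average poisoned loss on the last $k$ examples.

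We first show that a good candidate exists. Let $\hat F_1$ and $\hat F_2$ be the clean averages on the first and last $k$ examples. Let $w_\sigma$ be the candidate computed from the clean losses.

Condition on the sample and the attack. Apply Lemma A.1 to the uniform distribution on the unchanged examples among the first $k$. Its mean loss differs from $\hat F_1$ by a $(2S/k)$-Lipschitz function. Hence some $\sigma$ satisfies

$$\tilde w_\sigma=w_\sigma,\qquad\hat F_1(w_\sigma)-\hat F_1(w_*)\le\frac2{\sqrt j}+\frac{4S}k.$$

Each clean candidate depends on at most $j$ examples. Applying Lemma A.5 to these candidates, without conditioning, gives $\mathbb E\min_\sigma F(\tilde w_\sigma)-F(w_*)=O(\rho)$.

Since $k+L\le n-k$, the poisoned candidates are jointly independent of the last $k$ clean examples. Let $w^\circ$ be the candidate with the smallest population risk. The selection rule implies $\hat F_2(\hat w)\le\hat F_2(w^\circ)+4S/k$. Therefore $\mathbb E[\hat F_2(\hat w)-\hat F_2(w_*)]=O(\rho)$. A second application of Lemma A.5, now to the poisoned candidates and $\hat F_2$, gives $\mathbb EF(\hat w)-F(w_*)=O(\rho)$. □
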